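# A Complexity Trichotomy for the Same-Decision Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi, Xue and Darwiche (2012) proved that comparing the same-decision probability of a Bayesian network with a given number is $\mathrm{PP}^{\mathrm{PP}}$-complete. We strengthen their theorem to a classification. For every class of moral graphs closed under topological minors, the problem is in P, PP-complete, or $\mathrm{PP}^{\mathrm{PP}}$-complete, and a simple criterion says which. In particular, it is $\mathrm{PP}^{\mathrm{PP}}$-complete for binary networks with no evidence, a planar moral graph of degree at most three, and all parameters arbitrarily close to $1/2$.

The same three cases govern approximation in relative error. We also give a deterministic fully polynomial approximation scheme that covers hidden Markov models and polytrees of bounded in-degree, provided their latent variables are binary. With one ternary latent variable, no such scheme exists unless P = NP.

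*Keywords:* Bayesian networks, same-decision probability, counting hierarchy, topological minors, approximation schemes

## 1. Introduction

A Bayesian network is often used to make a decision by testing whether a posterior $Pr(d\mid\mathbf e)$ reaches a threshold $T$. Choi et al. (2012) introduced the *same-decision probability* (SDP) to measure how likely such a decision is to survive the disclosure of further variables. Their main theorem states that comparing the SDP with a given number is $\mathrm{PP}^{\mathrm{PP}}$-complete. The query has since been applied to information gathering (Chen et al., 2014), classifier trimming (Choi and Van den Broeck, 2018) and explanation (Renooij, 2018).

The completeness proof encodes an arbitrary Boolean formula in deterministic tables, and so leaves open which networks cause the difficulty. Later work gives partial answers. Chen et al. (2014) proved NP-hardness for naive Bayes networks and gave an exact search algorithm. Oztok et al. (2016) gave an exact algorithm based on knowledge compilation. Both algorithms take exponential time in the worst case. We know of no earlier classification of the query by graph structure.

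We prove three results. First, we determine its exact complexity on every graph class closed under topological minors. These include all minor-closed classes and all classes defined by a degree bound. The theorem of Choi et al. is the case of all graphs, and the NP-hardness result of Chen et al. is sharpened to PP-completeness. Second, we classify relative approximation on the same classes. Third, we give a deterministic approximation scheme under a condition on jointree separators, and show that its numerical bound cannot be raised.

Several ingredients have precedents. Excluded minors and treewidth were used to explain the hardness of ordinary inference by Chandrasekaran et al. (2008); see also Kwisthout et al. (2010). Park and Darwiche (2004) proved hardness of MAP with parameters near $1/2$, though not on planar graphs of bounded degree. Our planar construction starts from the classical crossover made of three XOR gates (see McColl, 1981). Noise correlates the two outputs of that crossover, and our new step is to cancel the correlation exactly.

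Our approximation scheme places breakpoints according to tail mass, as in approximate knapsack counting (Gopalan et al., 2010; Štefankovič et al., 2012). Indeed, for a two-class naive Bayes network the SDP is essentially a weighted knapsack count. The scheme also merges likelihood vectors, as do the algorithms for total variation distance of Feng et al. (2024) and Fu (2026). Fu's method works in every fixed dimension, whereas for the SDP we show that dimension two is the limit.

## 2. An Introductory Example

Capitals name variables, small letters name their values, and boldface marks sets of either. We abbreviate "conditional probability table" to CPT.

Let $D$ be binary with $Pr(d)=0.6$. Two conditionally independent tests $H_1,H_2$ report $D$ correctly with probabilities $0.8$ and $0.7$. With $T=1/2$, we currently decide for $d$. The possible test results are as follows.

| $\mathbf h$ | $Pr(d,\mathbf h)$ | $Pr(\neg d,\mathbf h)$ | $Pr(d\mid\mathbf h)$ |
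|---|---|---|---|
| $+\,+$ | 0.336 | 0.024 | **0.933** |
| $+\,-$ | 0.144 | 0.056 | **0.720** |
| $-\,+$ | 0.084 | 0.096 | 0.467 |
| $-\,-$ | 0.036 | 0.224 | 0.138 |

The first two rows preserve the decision, so the SDP is $0.56$.

Two things can make a larger example difficult: there may be many relevant rows, and each row may be hard to evaluate. The three cases of our classification correspond to having neither difficulty, only the first, or both.

The example also suggests how to approximate. Regard each row as the vector $(Pr(d,\mathbf h),Pr(\neg d,\mathbf h))$. The rows are sorted by direction, and a homogeneous linear inequality always selects an initial or a final segment of them. It is therefore enough to approximate the sums of such segments. This fails in three dimensions. Among vectors $(1,\mu,\mu^2)$, the inequality $-t^2+2t\mu-\mu^2\ge0$ selects just those with $\mu=t$.

## 3. The Trichotomy

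An *instance* consists of a Bayesian network, a value $d$ of a variable $D$, evidence $\mathbf e$ on variables $\mathbf E$, a set $\mathbf H$ of *hidden* variables, and a threshold $T$. The sets $\{D\},\mathbf E,\mathbf H$ are disjoint. We require $Pr(\mathbf e)>0$ and that the decision is *confirmed*, meaning $Pr(d\mid\mathbf e)\ge T$. CPTs are explicit tables, numbers are rationals written in binary, and $N$ is the input length. Variables outside $\mathbf E\cup\mathbf H$, including $D$, are called *latent*.

**Definition 1** (Choi et al., 2012). *The same-decision probability of an instance is*
$$
\mathrm{SDP}=\sum_{\mathbf h:\ Pr(\mathbf e,\mathbf h)>0}[\,Pr(d\mid\mathbf e,\mathbf h)\ge T\,]\;Pr(\mathbf h\mid\mathbf e),
$$
*where the bracket is $1$ if its condition holds and $0$ otherwise.*

The *moral graph* joins two variables when they occur in a common CPT. For a graph class $\mathcal C$, the problem **D-SDP**$(\mathcal C)$ takes an instance with moral graph in $\mathcal C$ and a rational $p$, and asks whether $\mathrm{SDP}>p$. Completeness refers to polynomial-time many-one reductions.

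Call $\mathcal C$ *closed* if it is closed under topological minors, that is, under deleting vertices and edges and suppressing vertices of degree two. A *star* is a graph $K_{1,k}$. A *comb* is a path with one extra leaf attached to each of its vertices. These are the graphs of naive Bayes networks and hidden Markov models, respectively. A graph is *subcubic* if all its degrees are at most three.

**Definition 2.** *A closed class has*

- *type I if it omits some star and some comb;*
- *type II if it contains all stars or all combs, but omits some subcubic planar graph;*
- *type III if it contains all subcubic planar graphs.*

Combs are subcubic and planar, so every closed class has exactly one type.

**Theorem 1.** *Let $\mathcal C$ be a closed class.*

*(a) If $\mathcal C$ has type I, the SDP is computable exactly in polynomial time.*

*(b) If $\mathcal C$ has type II, D-SDP$(\mathcal C)$ is $\mathrm{PP}$-complete.*

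*(c) If $\mathcal C$ has type III, D-SDP$(\mathcal C)$ is $\mathrm{PP}^{\mathrm{PP}}$-complete.*

*For every fixed rational $\delta\in(0,1/4]$, hardness in (b) and (c) holds with binary variables, no evidence, $T=p=1/2$, and all CPT entries in $[1/2-\delta,1/2+\delta]$. In (c), we may also require that the hidden variables are roots with uniform priors and that all CPTs come from a finite list depending only on $\delta$.*

Thus the full $\mathrm{PP}^{\mathrm{PP}}$-hardness needs neither determinism, strong dependence, high degree, crossings nor long numerical parameters. The graph restriction in (c) is optimal among closed classes: omitting a single subcubic planar graph puts the problem in PP. Theorem 1 is proved in Appendix A.

## 4. Approximation in Relative Error

When treewidth is bounded, sampling estimates the SDP to small absolute error. That says little about a small risk $1-\mathrm{SDP}$ of changing the decision, so we consider relative error. A number $\hat x$ is *within a factor $\rho$* of $x$ if $x/\rho\le\hat x\le\rho x$. An FPTAS achieves the factor $1+\varepsilon$ deterministically in time polynomial in $N$ and $1/\varepsilon$. An FPRAS is randomized and achieves it with probability at least $3/4$.

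Classes of type I need no approximation. For the other two types we have matching upper and lower bounds, up to randomization.

**Theorem 2.** *Let $\mathcal C$ be a closed class.*

*(a) If $\mathcal C$ has type II, the SDP has an FPRAS with an $\mathrm{NP}$ oracle. For some $c>0$, approximating it within a factor $2^{N^c}$ is $\mathrm{NP}$-hard, and so is deciding whether $\mathrm{SDP}<1$. Both hardness results hold with at most three values per variable.*

*(b) If $\mathcal C$ has type III, the SDP has an FPRAS with an $\mathrm{NP}^{\mathrm{PP}}$ oracle. For some $c>0$, approximating it within a factor $2^{N^c}$ is $\mathrm{NP}^{\mathrm{PP}}$-hard, even under the restrictions of Theorem 1(c).*

The proof is in Appendix B. The third value in (a) matters, as we now explain.

Set the evidence in every CPT, obtaining factors over the variables outside $\mathbf E$. A *jointree* is a tree of clusters $\mathbf C_i$ of these variables. Each factor is assigned to one cluster containing its variables, and the clusters containing any given variable form a subtree (Darwiche, 2009).

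Root the jointree at a cluster containing $D$. Let $\mathbf S_i$ be the intersection of $\mathbf C_i$ with its parent, and put $\mathbf S_i=\{D\}$ at the root. Let $\mathbf H_i$ be the set of hidden variables that occur in the subtree of $i$ but not in $\mathbf S_i$.

**Definition 3.** *A non-root cluster $i$ is **active** if $\mathbf H_i\neq\emptyset$. The jointree has **latent rank** at most $\kappa$ if, for every active $i$, the set $\mathbf S_i\setminus\mathbf H$ has at most $\kappa$ instantiations.*

The definition does not restrict the hidden variables in a separator, nor the separators of inactive clusters.

**Theorem 3.** *Suppose an instance is given with a jointree of latent rank at most two. Let it have $m$ clusters, each with at most $W$ instantiations and at most $\Delta\ge1$ children. For $\varepsilon\in(0,1)$, one can deterministically compute both $\mathrm{SDP}$ and $1-\mathrm{SDP}$ within a factor $1+\varepsilon$, in time $W\,(mN/\varepsilon)^{O(\Delta)}$.*

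The guarantee is for the exact threshold $T$. No gap between the posteriors and $T$ is assumed, and CPT entries may be zero.

## 5. Computing the Approximation

We prove Theorem 3 by passing lists of vectors up the jointree. A *halfspace* will mean a set $\{v:a\cdot v\ge0\}$ or $\{v:a\cdot v>0\}$, where $a$ is any real vector. For a list $V$ of nonnegative vectors, let $V[A]$ be the sum of its members lying in $A$. Lists $U,V$ are *$\gamma$-close* if, for every halfspace $A$, each coordinate of $U[A]$ is within a factor $\gamma$ of the same coordinate of $V[A]$.

**Lemma 1.** *Let $V$ be a list in $\mathbb Z_{\ge0}^2$ whose coordinate sums are at most $M\ge1$, and let $1/\eta$ be a positive integer. One can compute a $(1+\eta)$-close list in $\mathbb Z_{\ge0}^2$ with the same sum and at most $9+8\log_{1+\eta}M$ members. The time is $|V|$ times a polynomial in $\log|V|$, $\log M$ and $1/\eta$.*

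**Proof.** Discard zero vectors and sort the others by direction as $v_1,\dots,v_n$. For $0\le j\le n$ put $P_j=\sum_{i\le j}v_i$ and $R_j=\sum_{i>j}v_i$. Give an integer $x\ge1$ the level $\lfloor\log_{1+\eta}x\rfloor$, and give $0$ the level $-1$. Let $\sigma_j$ record the levels of the four coordinates of $P_j$ and $R_j$. Each level is monotone in $j$, so $\sigma_j$ changes at most $4(1+\log_{1+\eta}M)$ times.

Keep $v_j$ if $\sigma_{j-1}\ne\sigma_j$. Replace each maximal run of other vectors by its sum. The resulting list $U$ has the stated sum and length. Directions are compared by cross-multiplication and levels by comparison with powers of $1+\eta$, which gives the time bound.

A halfspace $A$ selects a prefix or a suffix of $v_1,\dots,v_n$. Suppose it selects $v_1,\dots,v_j$. Both $A$ and its complement are closed under addition, so merging a run that lies wholly in either one does not change the sum over $A$. At most one run $v_{s+1},\dots,v_t$ has $s<j<t$. If there is none, then $U[A]=V[A]$. Otherwise $U[A]$ is $P_s$ or $P_t$, while $V[A]=P_j$. Since $\sigma_s=\sigma_j=\sigma_t$, these agree within a factor $1+\eta$ in each coordinate. For a suffix, use $R$ in place of $P$. □

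Call this operation COMPRESS. It also applies to one-dimensional vectors, by adding a zero coordinate.

We next define the exact lists. Multiply each CPT by the product of its denominators, and let $\Omega\le2^N$ be the product of these multipliers. All factors are now integral.

For instantiations $\mathbf s$ of $\mathbf S_i\cap\mathbf H$ and $\mathbf h$ of $\mathbf H_i$, multiply the factors in the subtree of $i$, fix $\mathbf s$ and $\mathbf h$, and sum out the subtree's latent variables outside $\mathbf S_i$. The result is a vector indexed by the instantiations of $\mathbf S_i\setminus\mathbf H$. Let $V_i(\mathbf s)$ list these vectors over all $\mathbf h$. The network has at most $2^N$ instantiations, so the coordinate sums of this list are at most $4^N$. At the root, the list consists of the vectors $\Omega\,Pr(D,\mathbf e,\mathbf h)$.

Let $j_1,\dots,j_r$ be the children of $i$, and let $\mathbf c$ instantiate $\mathbf C_i\cap\mathbf H$. Define $\Phi_{i,\mathbf c}(u_1,\dots,u_r)$ as follows. Read $u_k$ as a factor over $\mathbf S_{j_k}\setminus\mathbf H$, multiply these with the factors assigned to $i$, fix $\mathbf c$, and sum out the latent variables of $\mathbf C_i\setminus\mathbf S_i$. This map is multilinear with nonnegative integer coefficients.

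By the jointree property, $\mathbf H_i$ is the disjoint union of $(\mathbf C_i\setminus\mathbf S_i)\cap\mathbf H$ and the sets $\mathbf H_{j_k}$. Also, a variable summed out under one child occurs nowhere outside that child's subtree. Hence
$$
V_i(\mathbf s)=\big(\Phi_{i,\mathbf c}(u_1,\dots,u_r)\ :\ \mathbf c\text{ extends }\mathbf s,\ \ u_k\in V_{j_k}(\mathbf c)\big),\tag{1}
$$
where $\mathbf c$ is restricted to the separator of each child.

> **Algorithm 1. SDP by compressed lists**
>
> **input:** an instance, a jointree as in Theorem 3, and $\varepsilon$
>
> **output:** estimates of $\mathrm{SDP}$ and $1-\mathrm{SDP}$
>
> 1. Set $\eta=1/\lceil2m/\varepsilon\rceil$.
> 2. For each cluster $i$, children first, and each instantiation $\mathbf s$ of $\mathbf S_i\cap\mathbf H$:
>    - form $U_i(\mathbf s)$ by (1), using the lists $U_{j_k}$ in place of $V_{j_k}$;
>    - if $i$ is active, apply COMPRESS to $U_i(\mathbf s)$.
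> 3. Let $U$ be the root list, and let $A=\{v:v_d\ge T\sum_{d'}v_{d'}\}$.
> 4. Let $\hat s$ be the sum of the coordinates of $U[A]$, divided by the sum of all entries in $U$.
> 5. Return $\hat s$ and $1-\hat s$.

**Proof of Theorem 3.** Concatenation preserves $\gamma$-closeness. So does a linear map $F$ with nonnegative coefficients, because $F^{-1}A$ is a halfspace and $(FV)[A]=F(V[F^{-1}A])$.

Fixing all but one argument of $\Phi_{i,\mathbf c}$ at nonnegative vectors gives such a map. Therefore, replacing the lists of one child in (1) by $\gamma$-close lists gives a $\gamma$-close result. Under successive replacements the factors multiply. By induction, $U_i(\mathbf s)$ is $(1+\eta)^{m_i}$-close to $V_i(\mathbf s)$, where $m_i$ counts the clusters in the subtree of $i$. The two lists also have the same sum, by multilinearity and Lemma 1.

At the root, $(1+\eta)^m\le e^{\varepsilon/2}\le1+\varepsilon$. The exact list has total mass $\Omega Pr(\mathbf e)$, of which the fraction SDP lies in $A$. The set $A$ and its complement are both halfspaces, so both estimates have the required accuracy.

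Preservation of sums bounds every list entry by $4^N$. After compression, each list of an active cluster has length at most $L=O(mN/\varepsilon)$. An inactive non-root cluster has only inactive descendants, and each of its lists has one vector. For each $\mathbf c$ we therefore evaluate $\Phi_{i,\mathbf c}$ at most $L^\Delta$ times, each time by enumerating $\mathbf C_i\setminus\mathbf H$. This takes at most $WL^\Delta$ steps of polynomial cost per cluster, and Lemma 1 bounds the cost of compression. □

## 6. Examples

We give two families to which Theorem 3 applies. A *block* of a graph is a maximal connected subgraph with no cut vertex of its own.

**Corollary 1.** *For every fixed $b$, both $\mathrm{SDP}$ and $1-\mathrm{SDP}$ have an FPTAS on instances whose latent variables are binary and whose moral graph has blocks of size at most $b$.*

**Proof.** Delete the evidence variables. Make a cluster for each block and a singleton cluster for each variable, and join each singleton to the blocks containing it. Root at $\{D\}$, and attach every other component to the root through one of its singletons. Replace any singleton with many children by a path of copies. Every separator has at most one variable, $\Delta\le\max(2,b)$, and $W\le N^b$. □

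The blocks of a moralized polytree are families, so this covers polytrees of bounded in-degree with binary latent variables. Among them are two-state hidden Markov models and the sensor networks of Choi et al. (2012), whose four-valued health variables are hidden.

**Corollary 2.** *Let $D$ be binary and let every variable have at most $q$ values. Suppose we are given an elimination order of width $w$ that lists the other latent variables first, then $\mathbf H$, then $D$. Both $\mathrm{SDP}$ and $1-\mathrm{SDP}$ can be computed within a factor $1+\varepsilon$ in time $q^{w+1}(N/\varepsilon)^{O(1)}$.*

**Proof.** Use the elimination tree of the order, rooted at the cluster of $D$, attaching any other components to the root. The cluster of a latent variable other than $D$ is inactive, since only latent variables are eliminated in its subtree. All other clusters lie in $\mathbf H\cup\{D\}$. Copying clusters gives $\Delta\le2$ and preserves both facts. □

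The best such width exceeds the constrained treewidth used by Choi et al. by at most one, because postponing $D$ adds only $D$ to the clusters. It can be far smaller. For a naive Bayes network with $n$ hidden features it is $1$, while the constrained treewidth is $n$.

Theorem 3 is sharp in two respects, unless P = NP. It cannot be made exact, since the stars used for Theorem 1(b) have latent rank two. It cannot be extended to latent rank three, since the stars used for Theorem 2(a) have jointrees of that rank with $\Delta=1$ and $W=6$. Encoding their ternary centre by two binary variables also rules out an FPTAS for binary networks of treewidth two.

## 7. Conclusion

On graph classes closed under topological minors, the complexity of the same-decision probability is determined by three families: stars, combs and subcubic planar graphs. This holds for exact computation already with binary variables, and for relative approximation once three values are allowed. Latent rank two permits deterministic approximation even where exact computation is PP-complete.

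Like the original completeness proof, our reductions use posteriors that can lie exponentially close to the threshold. They do not address versions of the query with a promised margin. We also leave open the full classification of the type II classes that admit an FPTAS when all variables are binary.

## Appendix A. On the Complexity of Exact Computation

We prove the upper bounds of Theorem 1 first, and then the two hardness results.

### A.1. Membership

Graphs excluding a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986). A subcubic minor of a graph is also a topological minor of it (Diestel, 2017, Section 1.7). Hence classes of types I and II have bounded treewidth. On such a class, a tree decomposition of bounded width can be found in polynomial time (Bodlaender, 1996). Variable elimination then computes the probability of any partial instantiation in polynomial time.

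Let $\Omega$ be the product of all CPT denominators. Let $g$ count the pairs $(\mathbf x,j)$ in which $\mathbf x$ is a complete instantiation agreeing with $\mathbf e$ and $j$ is an integer with $1\le j\le\Omega Pr(\mathbf x)$. Let $f$ count those pairs whose hidden part $\mathbf h$ also satisfies $Pr(d,\mathbf e,\mathbf h)\ge T\,Pr(\mathbf e,\mathbf h)$. Then
$$
\mathrm{SDP}=f/g.\tag{2}
$$

We always have $g\in\#\mathrm P$. The additional test compares two $\#\mathrm P$ functions after clearing denominators, so $f\in\#\mathrm P^{\mathrm{PP}}$. With bounded treewidth, $f\in\#\mathrm P$. For $p=p_1/p_2$, the question is whether $p_2f-p_1g>0$. This places the problem in PP for type II, and in $\mathrm{PP}^{\mathrm{PP}}$ in general, as Choi et al. showed. Validity of an instance can be checked within the same bounds.

Now let $\mathcal C$ have type I. Choose $k\ge3$ so that it omits both $K_{1,k}$ and the comb on a $k$-vertex path. Let $\mathbf L$ be the component containing $D$ after deleting $\mathbf E\cup\mathbf H$ from the moral graph. Let $\mathbf B$ be the set of hidden neighbours of $\mathbf L$. We claim that $|\mathbf B|\le k^k$.

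We may assume $|\mathbf B|\ge3$. Take a spanning tree of $\mathbf L$ and attach each member of $\mathbf B$ by one edge. Repeatedly delete leaves outside $\mathbf B$, then suppress vertices of degree two. The resulting tree is in $\mathcal C$, has leaf set $\mathbf B$, and has internal degrees between $3$ and $k-1$.

This tree has no path of $k$ internal vertices. Each vertex of such a path would have its own neighbour off the path, giving the forbidden comb. Rooted at an internal vertex, the tree therefore has depth less than $k$, which proves the claim.

Separation in the moral graph gives $Pr(d\mid\mathbf e,\mathbf h)=Pr(d\mid\mathbf e,\mathbf b)$, where $\mathbf b$ is the restriction of $\mathbf h$. We may thus replace $\mathbf H$ by $\mathbf B$ in Definition 1. There remain at most $N^{k^k}$ terms, each computable in polynomial time. This proves Theorem 1(a).

### A.2. Hardness on stars and combs

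For the rest of this appendix, network variables take values $\pm1$, the hypothesis $d$ is $D=1$, and $T=1/2$. We specify a CPT by the conditional *mean* of its variable. A mean $t$ corresponds to the entries $(1\pm t)/2$, and a *fair* variable has mean zero.

We reduce from the PP-complete problem MAJ-SAT (Gill, 1977). Given a formula on $n\ge1$ variables with $J$ satisfying assignments, it asks whether $J>2^{n-1}$. The first step is a parsimonious reduction to subset sum. Such reductions are known (Faliszewski and Hemaspaandra, 2009), and Haase and Kiefer (2016) used one to prove PP-hardness of threshold counting under Turing reductions. We give the details needed for a many-one reduction with our restrictions.

*One equation.* Write the formula as a NAND circuit. Over $\{0,1\}$, a gate satisfies $z=\mathrm{NAND}(x,y)$ exactly when $x+y+2z-s-2=0$ for some $s\in\{0,1\}$, and this $s$ is unique. Introduce one such equation for each gate, and one forcing the output to be $1$.

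Each left side has absolute value at most $3$. Their sum with weights $1,4,4^2,\dots$ therefore vanishes exactly when all of them do. Passing to $\pm1$ variables and doubling gives an integer equation $w_0+\sum_{i=1}^m w_ix_i=0$ with $m\ge n$ and exactly $J$ solutions.

Add a variable $x_0$ and put $A(\mathbf x)=\sum_{i=0}^m w_ix_i$. This function is odd and has $2J$ zeros. Hence $A\ge0$ on a fraction $1/2+J/2^{m+1}$ of the cube.

*Moving the cutoff to $1/2$.* Fix $r$ with $2^{-r}\le\delta/2$, and put
$$
\sigma=2^{-r}\Big(\frac12+\frac{2^{n-1}+1/2}{2^{m+1}}\Big),\qquad
a=\frac{1/2-\sigma}{1-\sigma},\qquad R=1+\sum_i|w_i|.
$$
Then $1/2-\delta/2\le a\le1/2$. Let $\mathbf h=(\mathbf x,u_1,\dots,u_r,v)$ have the product distribution $\pi$ in which $v=1$ has probability $a$ and all other coordinates are fair. Define
$$
\ell(\mathbf h)=A(\mathbf x)+\tfrac12-R\sum_{j=1}^r(1-u_j)+(2r+1)R(1+v).
$$
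We always have $|\ell|\ge1/2$. The mean $\bar\ell=\frac12-rR+2a(2r+1)R$ is positive, because $a\ge1/4$. Moreover, $\ell>0$ exactly when either $v=1$, or all $u_j=1$ and $A\ge0$. Since $a+(1-a)\sigma=1/2$,
$$
\pi(\ell>0)-\frac12=(1-a)\,2^{-r}\,\frac{J-2^{n-1}-1/2}{2^{m+1}}.\tag{3}
$$
This is positive exactly on yes-instances. Its absolute value is at least $\gamma=2^{-r-m-3}$.

*The network.* Write $\ell(\mathbf h)=\bar\ell+\sum_{i=1}^t\ell_i(h_i)$, where $\ell_i$ has mean zero under the marginal $\pi_i$.

- For a star, let $Z_1,\dots,Z_t$ all denote $D$, and put $\rho_i=1$.
- For a comb, take a chain $D=Z_1\to\dots\to Z_t$ in which $Z_{i+1}$ has mean $\delta Z_i$, and put $\rho_i=\delta^{i-1}$.

Set
$$
M=1+\bar\ell+\sum_i\max|\ell_i|/\rho_i,\qquad \tau=\frac{\delta\gamma}{4M^2}.
$$
Give $D$ the mean $\tau\bar\ell>0$, so the decision is confirmed. Give $Z_i$ a hidden child $H_i$ with
$$
Pr(h_i\mid z_i)=\pi_i(h_i)\big(1+\tau z_i\ell_i(h_i)/\rho_i\big).
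$$
These entries sum to one over $h_i$. All CPT entries have polynomial length and, as $\tau M\le\delta/4$, lie within $\delta$ of $1/2$.

Let $\mathrm E_0$ denote expectation over the $Z_i$ when $D$ is made fair. Then $\mathrm E_0[D]=0$ and $\mathrm E_0[DZ_i]=\rho_i$. Put
$$
\Lambda=(1+\tau\bar\ell D)\prod_i\big(1+\tau Z_i\ell_i(h_i)/\rho_i\big).
$$
We have
$$
Pr(\mathbf h)=\pi(\mathbf h)\,\mathrm E_0[\Lambda],\qquad
Pr(d,\mathbf h)-Pr(\neg d,\mathbf h)=\pi(\mathbf h)\,\mathrm E_0[D\Lambda].
$$

In the expansion of $\Lambda$, the terms of degree at least two in $\tau$ have total absolute value at most $e^{\tau M}-1-\tau M\le(\tau M)^2<\tau/2$. Thus $|\mathrm E_0[D\Lambda]-\tau\ell(\mathbf h)|<\tau/2$, and $\mathbf h$ preserves the decision exactly when $\ell(\mathbf h)>0$.

Also $|\Lambda-1|\le e^{\tau M}-1\le2\tau M<\gamma$, so $|\mathrm{SDP}-\pi(\ell>0)|<\gamma$. By (3), $\mathrm{SDP}>1/2$ exactly when $J>2^{n-1}$. This proves Theorem 1(b).

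### A.3. Hardness on subcubic planar graphs

Put $\lambda=\delta^3$. A *relay* is a node with one parent $U$ and mean $\lambda U$. The following gadget lets two chains of relays cross. It has inputs $A,B$ and outputs $X,Y$, and $\beta=1-\lambda^4$.

| node | $M$ | $M'$ | $P$ | $R$ | $C$ | $Y$ | $X$ |
|---|---|---|---|---|---|---|---|
| mean | $\lambda AB$ | $\lambda M$ | $\lambda AM'$ | $\lambda BM'$ | $0$ | $\lambda P(1+C)$ | $\lambda R(1-\beta C)$ |

**Lemma 2.** *Given $A=a$ and $B=b$, the outputs $X,Y$ are independent with means $\lambda^4a$ and $\lambda^4b$. The gadget can be drawn in a disc without crossings, with $A,B,X,Y$ on the boundary in that cyclic order.*

**Proof.** Condition on $a,b$. Then $\mathrm E[M']=\lambda^2ab$, and $P,R$ are independent given $M'$. Hence
$$
\mathrm E[P]=\lambda^3b,\qquad \mathrm E[R]=\lambda^3a,\qquad \mathrm E[PR]=\lambda^2ab.
$$
The fair root $C$ is independent of $(P,R)$. It follows that $\mathrm E[Y]=\lambda^4b$, $\mathrm E[X]=\lambda^4a$, and
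$$
\mathrm E[XY]=\lambda^2\,\mathrm E[PR]\;\mathrm E[(1+C)(1-\beta C)]=\lambda^4ab\,(1-\beta)=\lambda^8ab.
$$
Uncorrelated two-valued variables are independent.

The underlying graph is the cycle $A,M,B,R,X,C,Y,P$, together with a vertex $M'$ joined to $M,P,R$. Draw $M'$ inside the cycle. □

An *arithmetic formula* is a binary tree with operations $+$ and $\times$, whose leaves are $\pm1$ variables or constants from $\{1,-1,1/2\}$. Below, $\mathrm E_{\mathbf y}$ denotes the uniform average over $\mathbf y$.

**Lemma 3.** *From an arithmetic formula $F(\mathbf h,\mathbf y)$ one can construct in polynomial time a binary network in which $\mathbf H$ consists of fair roots and*
$$
\mathrm E[D\mid\mathbf h]=\lambda^k\,\mathrm E_{\mathbf y}F(\mathbf h,\mathbf y)
$$
*for an integer $k$ independent of $\mathbf h$. Its moral graph is planar and subcubic. Its CPTs come from a finite list depending only on $\delta$, with all entries within $\delta$ of $1/2$.*

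**Proof.** *Step 1: limit occurrences.* If a variable $x$ occurs $s>1$ times, use variables $x_1=x,x_2,\dots,x_s$ for its occurrences, and add the new ones to $\mathbf y$. Multiply the formula by $\prod_{j<s}(1+x_jx_{j+1})$. This product is $2^{s-1}$ when the copies agree and zero otherwise, so the average is unchanged. Every variable now occurs at most three times.

*Step 2: build a network.* Make a fair root for every variable, and a relay from that root for each leaf mentioning it. For a constant leaf $c$, make a root of mean $\lambda c$. For an operation with inputs $U,V$, make a node of mean $\lambda(U+V)$ or $\lambda UV$. Let $D$ be the output node. Every node meets at most three arcs.

*Step 3: draw it.* Draw the nodes from top to bottom in topological order. Keep the arcs that have started but not ended in a left-to-right list. Before drawing a node with two parents, make its incoming arcs adjacent by swapping neighbours in this list. Each swap is a crossing at a height of its own. There are at most quadratically many swaps and no other crossings. At each crossing, insert a chain of five relays into each of the two arcs.

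*Step 4: balance the sums.* Condition on all the variable roots. The other nodes form a tree directed toward $D$, so the two parents of any operation are conditionally independent. Working toward $D$, we arrange that each of these nodes has conditional mean $\lambda^k$ times the value of its subformula, with $k$ depending only on the node.

A leaf has exponent $1$, and a further relay adds $1$. A product of nodes with exponents $k_1,k_2$ has exponent $k_1+k_2+1$. Just before a sum, insert $|k_1-k_2|$ relays into the arc with the smaller exponent. The sum then has exponent $\max(k_1,k_2)+1$.

By induction, the exponent of each node present before this step is at most the size of its subtree before this step. So only polynomially many relays are added. Averaging over $\mathbf y$ gives the identity in the lemma.

*Step 5: remove crossings.* At each crossing, call the first relays of the two chains $A$ and $B$. Replace the other eight relays by the gadget, with $X$ ending the chain from $A$ and $Y$ ending the chain from $B$. By Lemma 2, the conditional distribution of the two ends given $A,B$ is unchanged. The interior nodes have no outside neighbours, so the joint distribution of all remaining nodes is unchanged too.

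The boundary order in Lemma 2 matches the four ends of the crossing, so the new graph is planar. It is acyclic because the crossings occur at separate heights. Every node still meets at most three arcs.

*Step 6: control the moral edges.* Each node $G$ with two parents $U,V$ has mean $\lambda(g_1U+g_2V+g_3UV)$, where $\sum_i|g_i|\le2$. Subdivide its incoming arcs by new nodes $U',V'$ with means $\delta U,\delta V$. Change the mean of $G$ to
$$
\delta\,(\delta g_1U'+\delta g_2V'+g_3U'V').
$$
Summing out $U',V'$ restores the former CPT, since $\lambda=\delta^3$.

Moralization now adds only the edges $U'V'$. Each new node has moral degree three, and the degrees of the other nodes do not change. As $G$ has degree at most three, its edges to $U'$ and $V'$ are consecutive around it. The edge $U'V'$ can therefore be drawn alongside the path $U'GV'$. These paths are vertex-disjoint, so the moral graph is planar.

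Finally, all means have absolute value at most $2\delta$, and we used finitely many CPTs, each determined by $\delta$. □

We now reduce from MAJ-MAJ-SAT, which is $\mathrm{PP}^{\mathrm{PP}}$-complete (Wagner, 1986) and is also the starting point of Choi et al. Given a Boolean formula $\alpha(\mathbf x,\mathbf y)$, call $\mathbf x$ *good* if more than half of the instantiations $\mathbf y$ satisfy $\alpha$. The question is whether more than half of the $\mathbf x$ are good.

Translate a Boolean variable $x$ to $(1+x)/2$, negation to subtraction from $1$, and conjunction to multiplication. With De Morgan's law, this gives an arithmetic formula $I$ of linear size for the indicator of $\alpha$. Let $m=|\mathbf y|$ and put
$$
G=2I-1-\prod_{j=1}^m\frac{1+y_j}{2}.
$$
If $J(\mathbf x)$ counts the satisfying $\mathbf y$, then
$$
g(\mathbf x):=\mathrm E_{\mathbf y}G=\frac{2J(\mathbf x)-2^m-1}{2^m}.\tag{4}
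$$
Thus $g\ge-2$, and $g(\mathbf x)\ge0$ exactly when $\mathbf x$ is good.

Apply Lemma 3, with hidden variables $\mathbf x,u,v$, to
$$
F=(1+u)\,G+(1-u)(3+4v).
$$
The overall mean of $F$ is at least $1$, so the decision is confirmed. When $u=1$, the decision is preserved exactly for good $\mathbf x$. When $u=-1$, it is preserved exactly for $v=1$. If $\theta$ is the fraction of good $\mathbf x$, then
$$
\mathrm{SDP}=\frac\theta2+\frac14,
$$
which exceeds $1/2$ exactly when $\theta$ does. This completes the proof of Theorem 1. □

## Appendix B. On the Complexity of Approximation

For every oracle $O$, each function in $\#\mathrm P^O$ has an FPRAS with an $\mathrm{NP}^O$ oracle. This is the relativized approximate counting theorem (Stockmeyer, 1985; Jerrum et al., 1986). Applying it to the numerator and denominator of (2) gives both upper bounds of Theorem 2.

For the lower bounds, let $L\ge2$ be the length of the instance being reduced. Our networks have length $N\le L^{O(1)}$, so $2^{N^c}\le2^L$ for some constant $c>0$. It suffices to separate yes-instances from no-instances by a factor greater than $4^L$, at a scale computable in polynomial time.

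### B.1. Classes of type II

SUBSET PRODUCT asks whether some subcollection of positive integers $a_1,\dots,a_n$ has product $b$. It is NP-complete (Garey and Johnson, 1979, problem SP14). Numerical encodings of a similar kind were used for MAP by de Campos (2011). For $\mathbf h\in\{0,1\}^n$ and $z\in\{0,1,2\}$, put
$$
\mu(\mathbf h)=\frac1b\prod_ia_i^{h_i},\qquad
m_z=\sum_{\mathbf h}\mu(\mathbf h)^z=b^{-z}\prod_i(1+a_i^z).
$$
Let $\xi=4^{-L}/(m_0+m_2)$. Define weights $\omega(z,h_0)$, for $h_0\in\{0,1\}$, by
$$
\omega(\cdot,0)=(1,\ 2\xi,\ 1),\qquad \omega(\cdot,1)=(0,\ 4^{-L}/m_1,\ 0).
$$

Build a star with a ternary root $Z$ and hidden binary leaves $H_0,\dots,H_n$, where
$$
Pr(z)\propto(\omega(z,0)+\omega(z,1))\,m_z,\qquad Pr(h_0\mid z)\propto\omega(z,h_0),
$$
$$
Pr(H_i=1\mid z)=\frac{a_i^z}{1+a_i^z}\quad(i\ge1).
$$
Then $Pr(z,h_0,\mathbf h)=\omega(z,h_0)\mu(\mathbf h)^z/\Gamma$, with a normalizer $\Gamma$ computable in polynomial time. Add a leaf $D\in\{\pm1\}$ with means $-\xi,1,-\xi$ for $z=0,1,2$. Let $d$ be $D=1$ and $T=1/2$. We obtain
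$$
\Gamma\big(Pr(d,h_0,\mathbf h)-Pr(\neg d,h_0,\mathbf h)\big)=
\begin{cases}-\xi(\mu(\mathbf h)-1)^2&\text{if }h_0=0,\\ 4^{-L}\mu(\mathbf h)/m_1&\text{if }h_0=1.\end{cases}
$$

These quantities sum to $2\xi m_1>0$, so the decision is confirmed. It is preserved exactly when $h_0=1$ or $\mu(\mathbf h)=1$. If the SUBSET PRODUCT instance has $J$ solutions, then
$$
\Gamma\cdot\mathrm{SDP}=4^{-L}+(2+2\xi)J.
$$
This equals $4^{-L}$ on no-instances and exceeds $2$ on yes-instances, as required.

For the question whether $\mathrm{SDP}<1$, omit $H_0$ and use the weights $\omega=(1,2,1)$. Give $D$ the means $1-\zeta,-1,1$, where $\zeta=1/(2b^2)$. Then $Pr(d,\mathbf h)-Pr(\neg d,\mathbf h)$ is a positive multiple of $(\mu(\mathbf h)-1)^2-\zeta$. Since $b\mu(\mathbf h)$ is an integer, this is negative exactly for solutions.

Compute $Pr(d)$. If it is below $1/2$, a solution exists, and we output a fixed two-variable instance with $\mathrm{SDP}<1$. Otherwise our instance is valid, and $\mathrm{SDP}<1$ exactly when a solution exists.

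To obtain a comb in either construction, replace $Z$ by a chain of deterministic copies and attach one leaf to each copy.

### B.2. Classes of type III

E-MAJSAT asks whether a formula $\alpha(\mathbf x,\mathbf y)$ has a good $\mathbf x$, and is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman et al., 1998). Let $k=|\mathbf x|$ and $r=k+2L+1$. With $G$ as in (4), apply Lemma 3 to
$$
F=G+3\prod_{j=1}^r(1+u_j),
$$
taking $\mathbf x,u_1,\dots,u_r$ as hidden variables.

The product has mean $1$, so the decision is confirmed. It is preserved exactly when $\mathbf x$ is good or all $u_j=1$. Hence $\mathrm{SDP}=2^{-r}$ on no-instances, and $\mathrm{SDP}\ge2^{-k}$ on yes-instances. The ratio exceeds $4^L$, which completes the proof of Theorem 2. □
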